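# On the Sharpness of Mixed and Componentwise Condition Bounds for Random Linear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments of Cucker, Diao and Wei on Gaussian $m\times n$ least squares problems, the exact mixed condition number lies about 20% below Björck's bound, almost regardless of the shape of the matrix. We find the limit of this gain as $n\to\infty$ in each range of $d=m-n\ge1$. It is $1-\pi/4$ when $\log n\ll d\ll n^2$, it changes at both ends of this range, and it is random for fixed $d$. Whenever $1\ll d\ll n^2$, the gain is between 19.2% and 22.6% with probability tending to one. For $d\to\infty$ we also obtain the limit law of the componentwise condition number. When $n/m\to\gamma\in(0,1)$ we treat bounded i.i.d. entries, where the limit can depend on $\gamma$, as well as the Gaussian Moore-Penrose inverse and underdetermined systems.

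## 1. Introduction

### 1.1. General considerations

A perturbation of $A$ affects the solution of $\min_v\|Av-b\|_2$ through two first order terms, one involving the solution and the other the residual. Björck [2] bounded them separately. Cucker, Diao and Wei [5] kept them together and obtained the exact mixed and componentwise condition numbers.

They compared the two approaches on Gaussian data, for eighteen sizes from $4\times3$ to $800\times200$ (see the table in [14]). The relative improvement always fell between $0.18$ and $0.21$. We ask what this number is, and why it ignores the shape of $A$.

The gradient of one component of the solution with respect to $A$ has rank at most two, so it defines an ellipse. For Gaussian data the exact condition number measures the perimeter of this ellipse, and Björck's bound measures that of a circumscribed parallelogram. Over a wide range of shapes these are a circle and a square.

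### 1.2. Main definitions and results

Let $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ have rank $n$, and let $d=m-n\ge1$. We write $\|\ \|$ for the 2-norm and put
$$x=A^\dagger b,\quad r=b-Ax,\quad C=(A^{\rm T}A)^{-1},\quad z_k=Ce_k,\quad p_k=Az_k .$$
Then $x_k=p_k^{\rm T}b$, $\|p_k\|^2=C_{kk}$ and $p_k\perp r$. Let
$$N_k=\sum_{i,j}|A_{ij}|\,\big|(p_kx^{\rm T}-rz_k^{\rm T})_{ij}\big|+|p_k|^{\rm T}|b|,$$
$$S_k=|p_k|^{\rm T}(|A||x|+|b|),\qquad T_k=|r|^{\rm T}|A||z_k| .$$
The exact first order bound of [5] and the bound of [2] are, respectively,
$$\mu_{\rm new}=\max_kN_k,\qquad \mu_{\rm old}=\max_kS_k+\max_kT_k .$$
The mixed and componentwise condition numbers, and the upper bound given in [5] for the latter, are
$$m^{\sf ls}=\frac{\mu_{\rm new}}{\|x\|_\infty},\qquad c^{\sf ls}=\max_k\frac{N_k}{|x_k|},\qquad c_{\sf ls}^{\sf upper}=\max_k\frac{S_k+T_k}{|x_k|}.$$

**Definition 1.1.** The *gain* at $(A,b)$ is $G=1-\mu_{\rm new}/\mu_{\rm old}$.

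Except in §3.4, the data have independent $N(0,1)$ entries. We let $n\to\infty$ with $m=m(n)$. For random quantities, limits and the symbols $O$, $o$, $\sim$ are meant in probability and uniformly in $k$. Set
$$\omega=\sqrt{2/\pi},\qquad \Omega=\frac{\omega n\sqrt m}{d},\qquad L(s,t)=\int_0^{2\pi}\sqrt{s^2\cos^2\phi+t^2\sin^2\phi}\;d\phi .$$
Thus $L(s,t)$ is the perimeter of the ellipse with semiaxes $s,t$. Theorems 3.1 and 3.3 give the following limits.

| Range of $d$ | Limit of $G$ |
|---|---|
| $d$ fixed | a nonconstant random variable (in law) |
| $1\ll d\ll\log n$ | $1-L(1,2)/12=0.1926\ldots$ |
| $2\log n/d\to\theta\in(0,\infty)$ | $\Gamma(\theta)$, defined in (9) |
| $\log n\ll d\ll n^2$ | $1-\pi/4=0.2146\ldots$ |
| $d/n^2\to\tau\in(0,\infty)$ | $(1-\pi/4)/(1+\sqrt{\pi\tau/2})$ |
| $d\gg n^2$ | $0$ |

The componentwise condition number has no transition at $d\asymp\log n$ (Theorem 3.8). Independence of the shape fails for random signs (Theorem 3.9) and for the Moore-Penrose inverse (Theorem 4.1). Earlier work is discussed in Section 5.

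## 2. Preliminaries

We use the standard concentration inequalities and norm bounds in [13], and the basic facts on Wishart matrices in [9].

### 2.1. Ellipses and matrices of rank two

For $f,g$ in a Hilbert space let $P(f,g)=\int_0^{2\pi}\|f\cos\phi+g\sin\phi\|\,d\phi$. This is a norm on pairs, with $P(f,-g)=P(f,g)$ and $P(f,0)=P(0,f)=4\|f\|$. Hence $P(f,g)\ge4\max\{\|f\|,\|g\|\}$. Also,
$$0\le L(\|f\|,\|g\|)-P(f,g)\le 8|\langle f,g\rangle|/\|g\|. \tag{1}$$
For the first inequality, pair $\phi$ with $-\phi$ and use the concavity of the square root. For the second, remove from $f$ its component along $g$. Since $L$ is convex, homogeneous and symmetric, $L(s,t)\ge\pi(s+t)$.

The next lemma lets us average the weights $|A_{ij}|$, even though the gradient depends on them.

**Lemma 2.1.** *For $W\in\mathbb R^{m\times n}$, $u,v\in\mathbb R^m$ and $f,g\in\mathbb R^n$,*
$$\Big|\sum_{i,j}W_{ij}|u_if_j+v_ig_j|\Big|\le\frac4\pi\|W\|\big(\|u\|\|f\|+\|v\|\|g\|\big).$$

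*Proof.* We may rescale so that $\|u\|=\|f\|$ and $\|v\|=\|g\|$. Let $(\rho_i,\phi_i)$ and $(\rho'_j,\phi'_j)$ be the polar coordinates of $(u_i,v_i)$ and $(f_j,g_j)$. The sum is $\sum W_{ij}\rho_i\rho'_j|\cos(\phi_i-\phi'_j)|$. Now $|\cos\phi|=\sum_{l\ge0}c_l\cos2l\phi$ with $\sum|c_l|=4/\pi$. By the addition formula and Cauchy-Schwarz, the $l$th term contributes at most $|c_l|\|W\|\|\rho\|\|\rho'\|$. Finally, $\|\rho\|^2=\|\rho'\|^2=\|u\|\|f\|+\|v\|\|g\|$. □

We also need the two-dimensional case of Milman's form of Dvoretzky's theorem.

**Lemma 2.2.** *Let $E\subset\mathbb R^q$ be a rotation invariant random subspace of dimension at most two, and fix $\varepsilon>0$. Outside an event of probability exponentially small in $q$, all $y\in E$ satisfy $\big|\|y\|_1-\omega\sqrt q\|y\|\big|\le\varepsilon\sqrt q\|y\|$.*

*Proof.* On the unit sphere, $\|y\|_1/\sqrt q$ is 1-Lipschitz with mean $\omega+o(1)$. Write $E$ as a uniform rotation of a coordinate subspace, and apply Lévy's inequality on an $\varepsilon/2$-net of its unit sphere. □

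### 2.2. Singular values of Gaussian matrices

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C$. Put
$$y_l=\frac{d^2\lambda_l}n,\qquad D=\mathsf{Dg}(\sqrt{y_l}),\qquad \nu_n=\frac1d\sum_ly_l\delta_{y_l}.$$
Let $\nu$ be the law with density $\frac1{2\pi}\sqrt{(4-y)/y}$ on $(0,4)$. Its moments are the Catalan numbers $\mathsf{Cat}_j$.

**Lemma 2.3.**

(a) *If $0\le J<n$ and $d+J\ge2$, then $\mathbf E\,\frac1d\sum_{l>J}y_l\le d/(d+J-1)$.*

(b) *If $d\to\infty$, then $d^2\|C\|/m\le4+o(1)$, and each fixed moment of $d^2\|C\|/m$ is eventually bounded.*

(c) *If $1\ll d\ll n$, then $\nu_n\to\nu$ weakly and $y_1\to4$.*

*Proof.* (a) Delete $J$ columns of $A$. By interlacing, $\sum_{l>J}\lambda_l$ is at most the trace of the new inverse Gram matrix, whose mean is $(n-J)/(d+J-1)$.

(b) The eigenvalues $\ell_i$ of $A^{\rm T}A$ have density proportional to
$$F=\prod_i\ell_i^{(d-1)/2}e^{-\ell_i/2}\prod_{i<l}|\ell_i-\ell_l|.$$
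Let $t_j={\rm tr}\,C^j$, $J=\lfloor\sqrt d\rfloor$ and $d'=d-2J$. For $1\le j\le J$ and $1\le q\le J/j$, integrate $\sum_i\partial_i(\ell_i^{1-j}t_j^{q-1}F)$ over the orthant. For large $d$ there are no boundary terms, and we obtain
$$(d-j)\mathbf Et_j^q=\mathbf E\,t_j^{q-1}\Big(t_{j-1}+\sum_{a=1}^{j-1}t_at_{j-a}\Big)+2(q-1)j\,\mathbf E\,t_j^{q-2}t_{2j}. \tag{2}$$
Let $M_j$ be the $L^{J/j}$ norm of $t_j$, and let $M_0=n$. Take $q=J/j$. Since $t_{2j}\le t_j^2$, Hölder's inequality gives
$$d'M_j\le M_{j-1}+\sum_{a=1}^{j-1}M_aM_{j-a}.$$
By induction, using the Catalan recursion and $d'+n\le m$,
$$M_j\le\mathsf{Cat}_{j-1}\,n\,m^{j-1}(d')^{1-2j}. \tag{3}$$
In particular $\mathbf E\|C\|^J\le d\,(4m/d'^2)^J$. As $d^{1/J}\to1$, Markov's and Jensen's inequalities prove (b).

(c) Put $\tau_j=\int y^{j-1}d\nu_n=d^{2j-1}t_j/n^j$. By (3), $\limsup(\mathbf E\tau_j^2)^{1/2}\le\mathsf{Cat}_{j-1}$. By (2) with $q=1$, $\mathbf E\tau_1\ge1$ and $\mathbf E\tau_j\ge\sum_{a=1}^{j-1}\mathbf E\tau_a\tau_{j-a}$. Induction gives $\tau_j\to\mathsf{Cat}_{j-1}$ in $L^2$, so $\nu_n\to\nu$. Since $4$ is in the support of $\nu$, part (b) gives $y_1\to4$. □

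For fixed $d$, Ramírez and Rider [10, Theorem 1] proved that any fixed number of the variables $n/\lambda_1,n/\lambda_2,\dots$ converge jointly in law to limits $0<\zeta_1<\zeta_2<\cdots$. Put $D_\infty=\mathsf{Dg}(d/\sqrt{\zeta_l})$. By Lemma 2.3(a), $D$ padded with zeros converges in law to $D_\infty$ in the Hilbert-Schmidt norm on $\ell^2$. In all cases $\|D\|_F^2=O(d)$.

### 2.3. Condition numbers and perimeters

Let $y^{(k)}$ denote the vector $y$ with its $k$th entry replaced by zero. Define
$$f_k=\frac d{\sqrt n}\|p_k\|\,x^{(k)},\qquad g_k=\frac d{\sqrt n}\|r\|\,z_k^{(k)},$$
$$X_k=dC_{kk},\qquad Y_k=\frac{d^3}n\|z_k^{(k)}\|^2,\qquad \eta_k=\sqrt{\frac dn}\,\frac{x^{\rm T}z_k^{(k)}}{\|z_k^{(k)}\|}.$$
Let $N'_k,S'_k,T'_k$ be the parts of $N_k,S_k,T_k$ carrying a weight $|A_{ij}|$ with $j\ne k$. Put $R_k=S_k+T_k-S'_k-T'_k$, so that $0\le N_k-N'_k\le R_k$.

**Proposition 2.4.** *For any sequence $d\ge1$,*
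$$N'_k\sim\frac\Omega{2\pi}P(f_k,g_k),\qquad S'_k\sim\frac{2\Omega}\pi\|f_k\|,\qquad T'_k\sim\frac{2\Omega}\pi\|g_k\|,$$
$$R_k=\frac\Omega n\,O\big(\sqrt{dX_k}+X_k\sqrt{d+\log n}\big). \tag{4}$$

*Proof.* For orthogonal $Q$, the map $(A,b)\mapsto(QA,Qb)$ preserves the law of the data and rotates $p_k$ and $r$. If $Qe_k=e_k$, the map $A\mapsto AQ^{\rm T}$ likewise rotates $f_k$ and $g_k$. So Lemma 2.2 applies, for all $k$ at once, to ${\rm span}\{p_k,r\}\subset\mathbb R^m$ and ${\rm span}\{f_k,g_k\}\subset e_k^\perp$. Since $p_k\perp r$,
$$\begin{aligned}\sum_{j\ne k}\|x_jp_k-(z_k)_jr\|_1&\sim\frac{\omega\sqrt{mn}}d\sum_j\sqrt{(f_k)_j^2+(g_k)_j^2}\\&=\frac{\omega\sqrt{mn}}{4d}\int_0^{2\pi}\|f_k\cos\phi+g_k\sin\phi\|_1\,d\phi\sim\frac{\omega\Omega}4P(f_k,g_k).\end{aligned}$$
Write $|A_{ij}|=\omega+W_{ij}$. The entries of $W$ are independent, centered and subgaussian, so $\|W\|=O(\sqrt m)$. By Lemma 2.1, $W$ contributes $O(\Omega P(f_k,g_k)/\sqrt n)$ to $N'_k$. This proves the first relation. The next two follow by omitting one of the two rank one terms.

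For (4), note that
$$R_k\le\|a_k\|\big(|x_k|\|p_k\|+C_{kk}\|r\|\big)+\|p_k\|\|b\|.$$
Here $\|a_k\|$ and $\|b\|$ are $O(\sqrt m)$, $\|r\|=O(\sqrt d)$, and $|x_k|=O(\|p_k\|\sqrt{\log n})$. □

Given $A$, the vector $x$ is $N(0,C)$ and is independent of $r$. If $B$ is $A$ without its $k$th column, the entries of $z_k$ other than the $k$th form the vector $-C_{kk}B^\dagger a_k$. Consequently, in law,
$$C_{kk}=\frac1{\chi^2_{d+1}},\qquad \|x\|^2=\frac{\chi^2_n}{\chi^2_{d+1}},\qquad \frac{\|z_k^{(k)}\|^2}{C_{kk}^2}=\frac{\chi^2_{n-1}}{\chi^2_{d+2}},\qquad \|r\|^2=\chi^2_d. \tag{5}$$
Moreover, $x/\|x\|$ is uniform on the sphere. Hence, if $d\to\infty$,
$$\|x\|_\infty\sim\sqrt{\frac{2\log n}d},\quad \|f_k\|\sim\sqrt{X_k},\quad \|g_k\|\sim\sqrt{Y_k},\quad \frac{\langle f_k,g_k\rangle}{\|g_k\|}=\sqrt{X_k}\,\eta_k. \tag{6}$$
Given $A$, the variable $\eta_k$ is a centered Gaussian. For $d\to\infty$, Lemma 2.3(b) gives
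$${\rm Var}(\eta_k\mid A)\le d\|C\|/n=O(1/n+1/d). \tag{7}$$

## 3. Linear least squares problems

### 3.1. Problems with many excess equations

**Theorem 3.1.** *If $d\gg\log n$, then $N_k\sim\Omega+4/\pi$ and $S_k\sim T_k\sim\frac2\pi(\Omega+1)$. Therefore*
$$G=\Big(1-\frac\pi4\Big)\frac\Omega{\Omega+1}+o(1). \tag{8}$$

*Proof.* By (5), (7) and a union bound, $X_k\to1$, $Y_k\to1$ and $\eta_k\to0$ uniformly in $k$. By (1) and (6), $P(f_k,g_k)\to2\pi$. Proposition 2.4 gives
$$N'_k\sim\Omega,\qquad S'_k\sim T'_k\sim2\Omega/\pi,\qquad R_k=O(\Omega\sqrt d/n).$$
If $d\le n^{3/2}$, then $\Omega\to\infty$ and we are done.

If $d>n^{3/2}$, then $\|mC-I\|\to0$. Thus $\|mp_k-a_k\|$ and $\|r-b\|$ are $o(\sqrt m)$, and $x_k\to0$. Bernstein's inequality gives $|a_k|^{\rm T}|b|/m\to2/\pi$. So $|p_k|^{\rm T}|b|$ and $C_{kk}|a_k|^{\rm T}|r|$ tend to $2/\pi$, while $|x_k||a_k|^{\rm T}|p_k|\to0$. It follows that $S_k-S'_k$ and $T_k-T'_k$ tend to $2/\pi$, and that $N_k-N'_k\to4/\pi$. □

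**Corollary 3.2.** *If $\log n\ll d\ll n^2$, then*
$$G\to1-\frac\pi4,\qquad m^{\sf ls}\sim n\sqrt{\frac m{\pi d\log n}}.$$
*If $n/m\to\gamma\in(0,1)$, then also $\mathbf E\mu_{\rm new}/\mathbf E\mu_{\rm old}\to\pi/4$.*

*Proof.* Here $\Omega\to\infty$, so the first part follows from Theorem 3.1 and (6). In the second part $\Omega\asymp\sqrt n$, and
$$\mu_{\rm new}\le\mu_{\rm old}\le2\|A\|_F\|C\|\|b\|+\|C\|^{1/2}\|b\|.$$
By Lemma 2.3(b), $\mu_{\rm old}/\Omega$ is bounded in $L^2$. This gives uniform integrability. □

### 3.2. Nearly square problems

When $d=O(\log n)$ the worst component is no longer typical. Let $\Delta=\{w=(u,v)\in\mathbb R_+^2:4u+16v\le1\}$ and
$$\Lambda(w)=-\int\frac{\log(1-uy-vy^2)}y\,d\nu(y).$$
Since $1-uy-vy^2\ge1-y/4$ on $[0,4]$, the convex function $\Lambda$ is $C^1$ on all of $\Delta$. For $\theta>0$ define the compact set
$$K_\theta=\{(X,Y)\in\mathbb R_+^2:\ uX+vY\le\theta+\Lambda(u,v)\text{ for all }(u,v)\in\Delta\}.$$
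Let $\bar X$ and $\bar Y$ be the maxima of $X$ and $Y$ on $K_\theta$, and put
$$\Gamma(\theta)=1-\frac{\max_{K_\theta}L(\sqrt X,\sqrt Y)}{4\big(\sqrt{\bar X}+\sqrt{\bar Y}\big)}. \tag{9}$$

**Theorem 3.3.** *Let $\theta_n=2\log n/d$.*

(a) *If $\theta_n\to\theta\in(0,\infty)$, then $G\to\Gamma(\theta)$.*

(b) *If $\theta_n\to\infty$ and $d\to\infty$, then $G\to1-L(1,2)/12$.*

(c) *If $d$ is fixed, then $G$ converges in law to the nonconstant random variable*
$$G_d=1-\frac{\sup_{\|e\|\le1}P\big(\|D_\infty e\|D_\infty\psi,\ \chi_dD_\infty^2e\big)}{4\big(\|D_\infty\|\|D_\infty\psi\|+\chi_d\|D_\infty\|^2\big)}.$$
*Here $e\in\ell^2$, $\psi$ is a sequence of independent standard normals, and $D_\infty,\psi,\chi_d$ are independent.*

The proof uses three lemmas. Write $C=V\mathsf{Dg}(\lambda)V^{\rm T}$ with $V$ Haar distributed and independent of $\lambda$. Put $q_k=\sqrt{n/d}\,DV^{\rm T}e_k$. Then
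$$X_k=\|q_k\|^2,\qquad Dq_k=\sqrt{d^3/n}\,V^{\rm T}z_k,\qquad Y_k=\|Dq_k\|^2-dX_k^2/n. \tag{10}$$

**Lemma 3.4.** *Let $d=O(\log n)$. Then $X_k=O(\log n)$ and $R_k=o(\Omega\sqrt{X_k})$. There are independent standard Gaussian vectors $\psi_1,\dots,\psi_n\in\mathbb R^n$, independent of $D$, such that $\max_k\|q_k-D\psi_k/\sqrt d\|\to0$.*

*Proof.* We have $\max_{k,l}nV_{kl}^2=O(\log n)$ and $\frac1d\sum y_l=O(1)$. This bounds $X_k$, and (4) then bounds $R_k$.

Jiang [6, Theorem 3] couples $V$ with a standard Gaussian matrix $(\psi_{kl})$ so that $\max_{k\le n,\,l\le J}|\sqrt nV_{kl}-\psi_{kl}|\to0$ whenever $J=o(n/\log n)$. Take $J=\lfloor\sqrt n\rfloor$. In the sum
$$\frac1d\sum_ly_l(\sqrt nV_{kl}-\psi_{kl})^2$$
the terms with $l\le J$ contribute $o(1)$. By Lemma 2.3(a), the others contribute $O(d\log n/\sqrt n)$. □

Let $h(s)=s-1-\log s$ and
$$H(w)=\langle w,\nabla\Lambda(w)\rangle-\Lambda(w)=\int h\Big(\frac1{1-uy-vy^2}\Big)\frac{d\nu(y)}y .$$
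The Taylor coefficients of $a\mapsto h(1/(1-a))$ are nonnegative and the constant term is zero. Hence $H(\rho w)\le\rho H(w)$ for $0\le\rho\le1$.

**Lemma 3.5.** *The points*
$$\nabla\Lambda(w)+t\,(4,16),\qquad w\in\Delta,\quad t\ge0,\quad H(w)+t\le\theta, \tag{11}$$
*belong to $K_\theta$. Every point of $K_\theta$ is bounded above, coordinatewise, by one of them.*

*Proof.* For $w'\in\Delta$, convexity gives $\langle w',\nabla\Lambda(w)\rangle-\Lambda(w')\le H(w)$, and $\langle w',(4,16)\rangle\le1$. This proves the first claim.

Given $Z\in K_\theta$, let $w$ maximize $\langle w,Z\rangle-\Lambda(w)$ on $\Delta$. The Kuhn-Tucker conditions give $Z=\nabla\Lambda(w)+t(4,16)-\sigma$, where $t\ge0$, $\sigma\in\mathbb R_+^2$, $\langle\sigma,w\rangle=0$ and $t(4u+16v)=t$. Then $H(w)+t=\langle w,Z\rangle-\Lambda(w)\le\theta$. □

**Lemma 3.6.** *Let $\theta_n\to\theta\in(0,\infty)$. If $\Phi:\mathbb R_+^2\to\mathbb R$ is continuous and nondecreasing in each variable, then $\max_k\Phi(X_k,Y_k)\to\max_{K_\theta}\Phi$.*

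*Proof.* Put $Z_k=\frac1d\sum_l(y_l,y_l^2)\psi_{kl}^2$. By (10) and Lemma 3.4, it suffices to show that the $Z_k$ are uniformly bounded and satisfy the claim. Condition on $D$. Passing to subsequences in Lemma 2.3(c), we may assume that $\nu_n\to\nu$ and $y_1\to4$ deterministically. The $Z_k$ are now i.i.d.

*Upper bound.* For $w\in\Delta$ with $4u+16v<1$,
$$\frac2d\log\mathbf E\,e^{d\langle w,Z_1\rangle/2}=-\frac1d\sum_l\log(1-uy_l-vy_l^2)\to\Lambda(w).$$
For each $\delta>0$, the half-plane $\langle w,Z\rangle>\theta+\Lambda(w)+\delta$ therefore has probability $o(1/n)$. One such half-plane, with $u,v>0$, confines all $Z_k$ to a compact set. These open half-planes cover $\mathbb R_+^2\setminus K_\theta$. By compactness, all $Z_k$ lie in any given neighborhood of $K_\theta$ with probability tending to one.

*Lower bound.* Take $w,t$ as in (11) and $0<\rho<1$. Let $\mathbb Q$ be the law under which the coordinates of $\psi_1$ are independent normals with variances $(1-\rho uy_l-\rho vy_l^2)^{-1}$, the first having mean $\sqrt{\rho td}$ and the others mean zero.

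Under $\mathbb Q$, the mean of $Z_1$ tends to $Z^\rho=\nabla\Lambda(\rho w)+\rho t(4,16)$ and its variance is $O(1/d)$. The relative entropy of $\mathbb Q$ with respect to the standard Gaussian law is
$$\mathcal H=\tfrac d2\big(H(\rho w)+\rho t+o(1)\big)\le(\rho+o(1))\log n .$$
Let $E$ be the event $\|Z_1-Z^\rho\|<\varepsilon$, so that $\mathbb Q(E)\to1$. The entropy inequality $\mathbb Q(E)\log(1/{\rm Prob}(E))\le\mathcal H+\log2$ gives ${\rm Prob}(E)\ge n^{-\rho-o(1)}$. By independence, some $Z_k$ is within $\varepsilon$ of $Z^\rho$ with probability tending to one. Let $\varepsilon\to0$ and $\rho\to1$, and apply Lemma 3.5. □

*Proof of Theorem 3.3.* Suppose first that $d\to\infty$. The index $k^*$ maximizing $L(\sqrt{X_k},\sqrt{Y_k})$ depends only on $A$, so $\eta_{k^*}\to0$ by (7). Apply the first inequality in (1) to all $k$ and the second to $k^*$. With Proposition 2.4, (6) and Lemma 3.4, this gives
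$$\mu_{\rm new}\sim\frac\Omega{2\pi}\max_kL(\sqrt{X_k},\sqrt{Y_k}),\qquad \mu_{\rm old}\sim\frac{2\Omega}\pi\Big(\max_k\sqrt{X_k}+\max_k\sqrt{Y_k}\Big). \tag{12}$$
Part (a) now follows from Lemma 3.6.

(b) For any matrix $M$ independent of the $\psi_k$, Gaussian concentration gives
$$\max_k\|M\psi_k\|\le\|M\|_F+(1+o(1))\|M\|\sqrt{2\log n}. \tag{13}$$
With $M=D$ we get $X_k\le(4+o(1))\theta_n$, and then $Y_k\le y_1X_k\le(16+o(1))\theta_n$. Since $\max_k|\psi_{k1}|\sim\sqrt{2\log n}$, a single index attains both bounds asymptotically. By (12), $\mu_{\rm new}/\mu_{\rm old}\to L(2,4)/24=L(1,2)/12$.

(c) Write $V^{\rm T}x=\sqrt n\,D\psi/d$. Then $\psi$ is standard Gaussian, and $D,\psi,\|r\|$ are independent. Restoring the $k$th entries of $x$ and $z_k$ changes $f_k$ and $g_k$ by $O(X_k\sqrt{\log n/n})=o(1)$. So, by (10),
$$\sqrt d\,V^{\rm T}f_k=\|q_k\|D\psi+o(1),\qquad \sqrt d\,V^{\rm T}g_k=\|r\|Dq_k+o(1).$$

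For fixed $J$, the projections of the points $\psi_k/\sqrt{2\log n}$ on the first $J$ coordinates converge to the unit ball in Hausdorff distance. Indeed, (13) bounds their norms, and each point hits a given neighborhood of $e$, $\|e\|<1$, with probability at least $n^{-\|e\|^2-o(1)}$.

After multiplication by $D$, the remaining coordinates are uniformly small for large $J$, by (13) and Lemma 2.3(a). Hence the Hausdorff distance between $\{q_k/\sqrt{\theta_n}:k\le n\}$ and $\{De:\|e\|\le1\}$ tends to zero. Proposition 2.4, Lemma 3.4 and the convergence of $D$ to $D_\infty$ give the limit $G_d$.

Since $L(s,t)<4(s+t)$ for $s,t>0$, (1) shows that $G_d>0$ almost surely. Taking $e=e_1$ gives $G_d\le\chi_d\|D_\infty\|/\|D_\infty\psi\|$, which is arbitrarily small with positive probability. So $G_d$ is not constant. □

Although the limit changes at $d\asymp\log n$, it changes very little.

**Corollary 3.7.** *If $1\ll d\ll n^2$, then ${\rm Prob}\{0.192<G<0.226\}\to1$.*

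*Proof.* Pass to subsequences on which $\theta_n$ converges in $[0,\infty]$. By Corollary 3.2 and Theorem 3.3, it suffices to bound $\Gamma(\theta)$.

The points (11) satisfy $X\le Y\le4X$. This follows from $y\le4$, from $\int y\,d\nu=1$, and from Chebyshev's inequality for increasing functions. Hence $\bar X\le\bar Y\le4\bar X$. By convexity and symmetry of $L$,
$$\Gamma(\theta)\ge1-L(1,2)/12>0.1926 .$$

For the upper bound, the Catalan generating function gives, for $|c|\le1/4$ and $a=\sqrt{1-4c}$,
$$\int\frac{d\nu}{1-cy}=\frac2{1+a},\qquad -\int\frac{\log(1-cy)}y\,d\nu=1-a+\log\frac{1+a}2. \tag{14}$$
Apply this with $c=\pm\sqrt v$, and let $s\in[2^{-1/2},1]$ be the average of the two values $a_\pm$ of $a$. Since $a_+a_-=2s^2-1$, we find
$$\partial_u\Lambda(0,v)=1/s,\qquad H(0,v)=h(s)+h\big(\tfrac{1+s}2\big).$$
Choose $v\in(0,1/16]$ and $t\ge0$ with $H(0,v)+t=\theta$, where $t=0$ unless $v=1/16$. The corresponding point (11) satisfies the constraint indexed by $(0,v)$ with equality. It is therefore $(X_*,\bar Y)$, with $X_*=1/s+4t$.

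We claim that $\bar X\le1.06X_*$. For $\frac12\le\sigma<1$, the constraint indexed by $(\sigma(1-\sigma),0)$ and (14) give
$$\bar X\le\frac1\sigma+\frac{\theta-h(\sigma)}{\sigma(1-\sigma)}.$$

If $t>0$, then $s=2^{-1/2}$ and $\theta<0.0656+t$. Taking $\sigma=\frac12$ gives $\bar X<1.49+4t<1.06X_*$.

If $t=0$, take $\sigma=s/1.06$. Then
$$h(\sigma)-\theta=\log1.06-\tfrac{0.06}{1.06}s-h\big(\tfrac{1+s}2\big).$$
This is concave in $s$ and exceeds $0.001$ at both $s=2^{-1/2}$ and $s=1$. So $\bar X\le1/\sigma=1.06X_*$, proving the claim.

Using $L(s,t)\ge\pi(s+t)$ and $\bar X\le\bar Y$, we conclude that
$$\Gamma(\theta)\le1-\frac\pi8\big(1+1.06^{-1/2}\big)<0.2259. \qquad\square$$

### 3.3. The componentwise condition number

**Theorem 3.8.** *If $d\to\infty$, then*
$$c^{\sf ls}\sim\frac{\Omega+4/\pi}{\min_k|x_k|},\qquad c_{\sf ls}^{\sf upper}\sim\frac4\pi\,\frac{\Omega+1}{\min_k|x_k|},$$
*and $\omega n\sqrt d\min_k|x_k|$ converges in law to a standard exponential variable. In particular, if $1\ll d\ll n^2$, then $c^{\sf ls}/c_{\sf ls}^{\sf upper}\to\pi/4$ and*
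$${\rm Prob}\Big\{c^{\sf ls}\le\frac{2t}\pi n^2\sqrt{m/d}\Big\}\to e^{-1/t}\qquad(t>0).$$

*Proof.* By (5) and rotation invariance, $\sqrt d\,x$ is, in law, a standard Gaussian vector times a scalar tending to one. This gives the exponential limit. For $d\gg\log n$ the other claims follow from Theorem 3.1. Passing to subsequences, we may thus assume $d=O(\log n)$, so that $\Omega\to\infty$.

Since $Y_k\le y_1X_k$, Proposition 2.4 and Lemma 3.4 show that, with probability tending to one, $S_k+T_k\le3\Omega\sqrt{X_k}$ for all $k$. Fix small $\varepsilon,\delta>0$. Call $k$ *critical* if $|x_k|\le(1+\sqrt{X_k})/(\varepsilon n\sqrt d)$. Call it *atypical* if $\max\{|X_k-1|,|Y_k-1|,|\eta_k|\}>\delta$.

Given $A$, an index is critical with probability at most $(1+X_k^{-1/2})/(\varepsilon n)$. Šidák's inequality [12] says that, for a centered Gaussian pair, the events $|x_k|\le a$ and $|\eta_k|\le\delta$ are nonnegatively correlated. Also $\mathbf EX_k^{-1}\le2$. By Cauchy-Schwarz, the expected number of indices that are both critical and atypical is at most
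$$3\varepsilon^{-1}\,{\rm Prob}\{1\text{ is atypical}\}^{1/2}.$$
This tends to zero by (5) and (7). So, with probability tending to one, all critical indices satisfy
$$N_k=\Omega(1+O(\delta)),\qquad S_k+T_k=\tfrac4\pi\Omega(1+O(\delta)).$$

Suppose that $n\sqrt d\min_k|x_k|<1/(6\varepsilon)$. The limiting probability of this event tends to one as $\varepsilon\to0$. Then the minimizing index is critical, and every noncritical index satisfies
$$\frac{N_k}{|x_k|}\le\frac{S_k+T_k}{|x_k|}\le3\varepsilon\Omega n\sqrt d<\frac\Omega{2\min_j|x_j|}.$$
Both maxima are therefore attained at critical indices. Let $\delta,\varepsilon\to0$. □

### 3.4. Other distributions

**Theorem 3.9.** *Let the entries of $A$ and $b$ be independent copies of a bounded variable $\xi$ with mean zero and variance one, and let $n/m\to\gamma\in(0,1)$. Let $U,U'$ be independent copies of $\sqrt{1-\gamma}\,\xi+\sqrt\gamma\,\psi$, where $\psi$ is standard normal and independent of $\xi$. Then*
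$$G\to1-\frac{\mathbf E\sqrt{U^2+U'^2}}{2\,\mathbf E|U|}.$$

*Proof.* Fix $k$. The estimates below, with any fixed tolerance, fail with probability smaller than every power of $n$. They therefore hold for all indices at once.

Let $B$ be $A$ without its $k$th column, let $Q=I-BB^\dagger$, and put
$$u=Qa_k,\qquad v=Qb,\qquad \alpha=B^\dagger a_k,\qquad \beta=B^\dagger b.$$
Then $p_k=u/\|u\|^2$, $x_k=u^{\rm T}b/\|u\|^2$ and $r=v-x_ku$. The entries of $x$ and $z_k$ other than the $k$th form $\beta-x_k\alpha$ and $-\alpha/\|u\|^2$. Thus, outside column $k$,
$$p_kx^{\rm T}-rz_k^{\rm T}=\big(u\beta^{\rm T}+v\alpha^{\rm T}-2x_ku\alpha^{\rm T}\big)/\|u\|^2. \tag{15}$$

By [11] and the standard norm bound, the singular values of $A$ lie between two positive constant multiples of $\sqrt n$, outside an exponentially unlikely event. The same holds for $B$, also with one row removed.

Let $\rho_i^{\rm T}$ be the $i$th row of $B$. The matrix $C_i=(B^{\rm T}B-\rho_i\rho_i^{\rm T})^{-1}$ is independent of $\rho_i$ and has norm $O(1/n)$. The Sherman-Morrison formula gives
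$$Q_{ii}=(1+\rho_i^{\rm T}C_i\rho_i)^{-1},\qquad B^\dagger e_i=Q_{ii}C_i\rho_i,\qquad Q_{li}=-Q_{ii}\rho_l^{\rm T}C_i\rho_i\quad(l\ne i).$$
By Hoeffding's inequality, the entries of $\sqrt nB^\dagger$ and the off-diagonal entries of $Q$ are $O(\log n/\sqrt n)$. By the Hanson-Wright inequality,
$$\rho_i^{\rm T}C_i\rho_i={\rm tr}\,C_i+o(1)={\rm tr}(B^{\rm T}B)^{-1}+o(1).$$
So all $Q_{ii}$ agree up to $o(1)$. As ${\rm tr}\,Q=d+1$, they tend to $1-\gamma$.

The norm of a row of $B^\dagger$ is the reciprocal of the distance from the corresponding column of $B$ to the span of the others. By Hanson-Wright, it is asymptotic to $d^{-1/2}$. Likewise $\|u\|^2\sim d$, and Hoeffding's inequality gives $x_k\to0$.

Condition on $B$. Since $\sum_{l\ne i}Q_{il}^2=Q_{ii}(1-Q_{ii})$, Lindeberg's theorem shows that $(u_i,v_i)$ converges in law to $\sqrt{1-\gamma}\,(U,U')$. It also shows that $\sqrt d\,(\beta_j,\alpha_j)$ converges to $N(0,I_2)$. Both limits are uniform in the index, and the second moments are bounded.

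For $s^2+t^2=1$, the functions $\|su+tv\|_1/m$ and $\sqrt d\,\|s\beta+t\alpha\|_1/n$ are convex and $O(n^{-1/2})$-Lipschitz in $(a_k,b)$. Talagrand's inequality and a finite net on the circle give, uniformly in $(s,t)\ne0$,
$$\|su+tv\|_1\sim\sqrt{md}\;\mathbf E|sU+tU'|,\qquad \|s\beta+t\alpha\|_1\sim\frac{\omega n}{\sqrt d}\sqrt{s^2+t^2}.$$
Therefore
$$\sum_{i,j}|u_i\beta_j+v_i\alpha_j|\sim\sqrt{md}\;\mathbf E_{U,U'}\|U\beta+U'\alpha\|_1\sim d\,\Omega\;\mathbf E\sqrt{U^2+U'^2}.$$

Here $\Omega\asymp\sqrt n$. By Lemma 2.1, replacing the weights $|A_{ij}|$ by $\mathbf E|\xi|$ changes $N'_k$ by $O(1)$. By Cauchy-Schwarz, the last term of (15) contributes $o(\sqrt n)$, and $R_k=O(1)$. Hence $N_k\sim\Omega\,\mathbf E|\xi|\,\mathbf E\sqrt{U^2+U'^2}$. The same argument for each rank one term gives $S_k\sim T_k\sim\Omega\,\mathbf E|\xi|\,\mathbf E|U|$. □

**Remark 1.** As $\gamma\to1$, this limit tends to $1-\pi/4$ for every such $\xi$. For random signs it tends to $1-1/\sqrt2=0.2928\ldots$ as $\gamma\to0$. The shape does not matter for Gaussian entries because the law of $U$ is then independent of $\gamma$.

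## 4. Moore-Penrose inverse and underdetermined systems

For $c\in\mathbb R^n$ and $l\le m$, we now put
$$z=Cc,\qquad p=Az,\qquad x=A^\dagger e_l,\qquad r=(I-AA^\dagger)e_l.$$
The gradient of $c^{\rm T}A^\dagger e_l$ with respect to $A$ is $rz^{\rm T}-px^{\rm T}$. The exact expressions and the upper bounds of [5] are built, respectively, from
$$\sum_{i,j}|A_{ij}||p_ix_j-r_iz_j|\qquad\text{and}\qquad |p|^{\rm T}|A||x|+|r|^{\rm T}|A||z|. \tag{16}$$
For the entry $A^\dagger_{kl}$ one takes $c=e_k$. For the $l$th component of the minimum norm solution of $A^{\rm T}v=c$, one adds $|x|^{\rm T}|c|$ to both. The mixed and componentwise numbers are obtained by dividing by the largest or by the corresponding output entry, in absolute value, and maximizing.

**Theorem 4.1.** *Let $A$ be standard Gaussian and let $n/m\to\gamma\in(0,1)$. For both the mixed and the componentwise condition number, the ratio of the exact value to its upper bound tends to*

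(a) $\dfrac{L(1,\sqrt\gamma)}{4(1+\sqrt\gamma)}$ *for the Moore-Penrose inverse;*

(b) $\pi/4$ *for the minimum norm solution of $A^{\rm T}v=c$, where $c$ is standard Gaussian and independent of $A$.*

*Proof.* Normalize $\|c\|=1$. It suffices to find the ratio for each output entry, uniformly in the entry. By (5) and rotation invariance, $\|p\|^2\sim1/d$ and $\|z\|^2\sim m/d^3$. In case (a), $\|z^{(k)}\|^2\sim n/d^3$.

Let $\rho^{\rm T}$ be row $l$ of $A$ and let $C_l=(A^{\rm T}A-\rho\rho^{\rm T})^{-1}$. Then $\|r\|^2=r_l=(1+\rho^{\rm T}C_l\rho)^{-1}$ and $x=r_lC_l\rho$. Applying (5) to $A$ without row $l$ gives
$$r_l\sim d/m,\qquad \|r^{(l)}\|^2\sim nd/m^2,\qquad \|x\|^2\sim n/(md).$$

The numbers $p_l$ and $x^{\rm T}z=(AC^2c)_l$ are coordinates of rotation invariant vectors of norms $O(n^{-1/2})$ and $O(n^{-3/2})$. They are therefore $o(n^{-1/2})$ and $o(n^{-3/2})$, uniformly. In case (a), $x_k=p_l$. Hence the pairs $(p^{(l)},r^{(l)})$ and $(x,z)$ are asymptotically orthogonal, and so is $(x^{(k)},z^{(k)})$ in case (a).

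Remove row $l$ from (16), and also column $k$ in case (a). By Cauchy-Schwarz, the removed terms and $|x|^{\rm T}|c|$ are $O(n^{-1/2})$. The remaining pairs are rotation invariant in their coordinate subspaces, so the proof of Proposition 2.4 applies. The quantities (16) are asymptotic to
$$\tfrac14\omega^3\sqrt{mn}\,L(s,t)\qquad\text{and}\qquad\omega^3\sqrt{mn}\,(s+t).$$
Here $s=\|p\|\|x\|\sim\sqrt\gamma/d$. In case (a), $t=\|r^{(l)}\|\|z^{(k)}\|\sim\gamma/d$. In case (b), $t=\|r^{(l)}\|\|z\|\sim\sqrt\gamma/d$. Both quantities are of order one, so the removed terms are negligible. □

## 5. Numerical examples and comparisons with previous work

### 5.1. Some previous work

The closest work is [5, 14], which contains the exact expressions, the upper bounds and the experiment that prompted our question. To our knowledge, the limit of the gain has not been determined before in any range of $d$.

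Chen and Dongarra [3] gave tail estimates for the normwise condition number of rectangular Gaussian matrices. Cheung and Cucker [4] studied componentwise condition numbers of square Gaussian systems with a prescribed zero pattern. They proved tail bounds that give an expected logarithm of order $O(\log n)$. For dense overdetermined problems, Corollary 3.2 and Theorem 3.8 give exact constants and a limit law.

We do not claim novelty for Lemma 2.3. Identity (2) is a standard loop equation, and Li, Valkó and Xu [7] prove a much finer limit theorem for the smallest eigenvalues. We included a proof to cover arbitrarily slow growth of $d$ in one argument.

In Lemma 3.6, part of a large deviation may be carried by the extreme eigenvalue. This mechanism is familiar for Gaussian quadratic forms [1]. Moustakas [8] found a related transition in the tail of a single diagonal entry of an inverse Wishart matrix.

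### 5.2. Comparison with the experiments

The table compares the eight largest cases reported in [14], each a ratio of averages over 1000 samples, with the main term of (8). No parameter is fitted.

| $m$ | $n$ | Reported gain | Main term of (8) |
|---|---|---|---|
| 200 | 150 | 0.2100 | 0.2084 |
| 250 | 150 | 0.2069 | 0.2038 |
| 500 | 250 | 0.2068 | 0.2032 |
| 400 | 200 | 0.2065 | 0.2019 |
| 300 | 150 | 0.2047 | 0.2001 |
| 200 | 100 | 0.2032 | 0.1971 |
| 600 | 200 | 0.2008 | 0.1947 |
| 800 | 200 | 0.1965 | 0.1894 |

The two columns differ by less than $0.008$ and rank the eight cases in the same order. We have not bounded the $o(1)$ term in (8) at these sizes, so the table is only an illustration.

## References

[1] B. Bercu, F. Gamboa and A. Rouault, *Large deviations for quadratic forms of stationary Gaussian processes*, Stochastic Process. Appl., 71 (1997), pp. 75-90.

[2] Å. Björck, *Component-wise perturbation analysis and error bounds for linear least squares solutions*, BIT, 31 (1991), pp. 238-244.

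[3] Z. Chen and J.J. Dongarra, *Condition numbers of Gaussian random matrices*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 603-620.

[4] D. Cheung and F. Cucker, *Componentwise condition numbers of random sparse matrices*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 721-731.

[5] F. Cucker, H. Diao and Y. Wei, *On mixed and componentwise condition numbers for Moore-Penrose inverse and linear least squares problems*, Math. Comp., 76 (2007), pp. 947-963.

[6] T. Jiang, *How many entries of a typical orthogonal matrix can be approximated by independent normals?*, Ann. Probab., 34 (2006), pp. 1497-1529.

[7] Y. Li, B. Valkó and J. Xu, *Soft edge limit of the Laguerre beta-ensemble at the lower edge*, arXiv:2607.08536, 2026.

[8] A.L. Moustakas, *Tails of random matrix diagonal elements: the case of the Wishart inverse*, arXiv:1104.1910, 2011.

[9] R.J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

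[10] J.A. Ramírez and B. Rider, *Diffusion at the random matrix hard edge*, Comm. Math. Phys., 288 (2009), pp. 887-906.

[11] M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math., 62 (2009), pp. 1707-1739.

[12] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc., 62 (1967), pp. 626-633.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[14] Y. Wei, *On mixed and componentwise condition numbers for Moore-Penrose inverse and linear least squares problems*, slides of a talk on joint work with F. Cucker and H. Diao, 2006, www.math.cuhk.edu.hk/conference/nla2006/YMWei.pdf.
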